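\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,bm}

\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Kcal}{\mathcal{K}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Zcal}{\mathcal{Z}}
\newcommand{\VaR}{\mathrm{VaR}}

\title{\bf Convexity of Wasserstein Distributionally Robust\\ Value-at-Risk Estimation at Every Radius}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the design of an affine estimator whose squared error must stay below a threshold with probability $1-\alpha$, under every noise distribution in a type-2 Wasserstein ball around the standard Gaussian. The smallest such threshold is the worst-case value-at-risk (VaR). It is usually replaced by the conditional value-at-risk in order to obtain a convex problem. Our main result is that this replacement is unnecessary when $\alpha\le0.01$. In every dimension and at every radius, the worst-case exceedance probability is jointly convex in the error matrix and the threshold wherever it is at most $0.01$. The worst-case VaR is therefore the square of a matrix norm, and minimizing it over causal or otherwise convexly constrained affine estimators is a convex program. The proof rests on a new dimension-free concavity theorem for Gaussian measures of convex sets, in which the set and the covariance vary together. We also show that convexity can fail at every risk level if the transport cost is not matched to the nominal covariance.
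\end{abstract}

\section{Introduction}

Accuracy requirements are often stated as quantiles. A navigation system must keep its position error within a limit with prescribed probability, and a grid operator holds enough reserve to cover all but a small fraction of forecast errors. The quantity to be minimized in such applications is the \emph{value-at-risk} (VaR) of the error. Since a high quantile is sensitive to the assumed noise distribution, it should be evaluated in the worst case over a neighborhood of that distribution.

The obstacle is that VaR is not a convex risk measure. Al Taha and Bitar \cite{AB} work with its standard convex upper bound, the conditional value-at-risk (CVaR). They show that, for a finitely supported nominal distribution, a semidefinite program gives the affine estimator with the smallest worst-case CVaR of squared error over a Wasserstein ball. We ask whether the quantile itself can be minimized by convex optimization. For a Gaussian nominal distribution and a matching transport cost, the answer is yes at all risk levels up to $\alpha=0.01$, the level used in the experiments of \cite{AB}.

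\subsubsection*{Related Work}
Under mean-covariance ambiguity, the worst-case VaR of a quadratic loss is convex because it equals the worst-case CVaR \cite{ZKR}. This identity fails for Wasserstein balls. Around an empirical distribution, Wasserstein chance constraints lead to mixed-integer programs \cite{CKW,Xie}. The closest work to ours is that of Shen and Jiang \cite{SJ}, who study type-1 balls. They prove convexity for a single linear constraint, with a Gaussian center and the Mahalanobis cost, and for joint constraints with right-hand side uncertainty. The first case reduces to one Gaussian variable, and the second uses joint convexity in the decision and the noise. The squared norm of a vector error has neither property.

Quadratic chance constraints are delicate even without ambiguity. Lubin, Bienstock, and Vielma \cite{LBV} give a centered Gaussian example in the plane that is nonconvex at $\alpha=0.455$, and leave smaller levels open. General results on eventual convexity \cite{HS,LAMR} give thresholds that depend on the dimension or the data.

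On the geometric side, the inequalities of Pr\'ekopa \cite{Pre} and Ehrhard \cite{Ehr} let a convex set vary under a fixed Gaussian measure. The (B)-theorem of Cordero-Erausquelin, Fradelizi, and Maurey \cite{CFM} lets the standard deviations vary geometrically and gives log-concavity. Our proof uses the $L^2$ method of \cite{CFM,BBN}, Caffarelli's contraction theorem \cite{Caf}, the entropy identity behind Talagrand's transport inequality \cite{Tal,Cor}, and the Stein kernel of Courtade, Fathi, and Pananjady \cite{CFP}.

\subsubsection*{Summary of Contributions}
We prove that the worst-case probability that a centered quadratic loss exceeds a threshold is convex wherever it is at most $0.01$ (Theorem~\ref{thm:prob}). The constant depends on neither the dimension, the radius, nor the conditioning of the loss. This yields an exact convex reformulation of worst-case VaR estimation (Theorem~\ref{thm:est}). The main tool is a concavity theorem for Gaussian measures with varying covariance (Theorem~\ref{thm:gauss}), which we derive from a new dimension-free trace inequality (Lemma~\ref{lem:trace}). Proposition~\ref{prop:neg} shows that the assumption on the transport cost cannot be dropped.

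\subsubsection*{Organization}
Section~\ref{sec:form} states the problem and Section~\ref{sec:main} the main results. Section~\ref{sec:ex} gives examples, and Section~\ref{sec:conc} concludes. The proofs are in the appendix.

\subsubsection*{Notation}
We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $(x)_+=\max\{x,0\}$. Products and powers of vectors are entrywise. The standard basis vectors are $e_i$, and $\mathbf 1$ is the all-ones vector. A set or function is \emph{unconditional} in $x$ if it is invariant under sign changes of the coordinates of $x$. Boldface letters are random, and $\bm g$ is a scalar standard Gaussian variable.

\section{Problem Formulation}\label{sec:form}

The signal $\bm x\in\R^n$ and the observation $\bm y\in\R^m$ are generated from a noise vector $\bm w\in\R^d$ by
\[
\bm x=\bar x+H_x\bm w,\qquad \bm y=\bar y+H_y\bm w .
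\]
The nominal distribution of $\bm w$ is $P_0:=\mathcal N(0,I_d)$. Its true distribution lies in the ambiguity set
\[
\Pcal:=\{P \mid W_2(P,P_0)\le r\},\qquad r\ge0,
\]
where $W_2(P,P_0)^2$ is the minimum of $\E\|\bm w-\bm w'\|^2$ over all couplings of $P$ and $P_0$. Every Gaussian nominal model for $(\bm x,\bm y)$ has this form. If $[H_x;H_y]$ is square and invertible, $\Pcal$ corresponds to the Wasserstein ball for $(\bm x,\bm y)$ whose cost is the nominal Mahalanobis distance.

We consider estimators $\psi(\bm y)=A\bm y+b$ with $b\in\R^n$ and $A$ in a convex set $\Kcal\subseteq\R^{n\times m}$. The set $\Kcal$ may encode causality, a sparsity pattern, or bounds on the gains.

\begin{defn}\rm
The \emph{value-at-risk} of a loss $\bm\ell$ at level $\alpha\in(0,1)$ is
$\VaR_P^\alpha(\bm\ell):=\inf\{t\mid P(\bm\ell\ge t)\le\alpha\}$.
\end{defn}

The problem we study is
\begin{equation}\label{eq:problem}
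\inf_{A\in\Kcal,\ b\in\R^n}\ \sup_{P\in\Pcal}\ \VaR_P^\alpha\big(\|\bm x-A\bm y-b\|^2\big).
\end{equation}
For $F\in\R^{n\times d}$ and $t>0$, define
\[
\pi(F,t):=\sup_{P\in\Pcal}P\big(\|F\bm w\|^2\ge t\big),\qquad
\rho(F):=\sup_{P\in\Pcal}\VaR_P^\alpha\big(\|F\bm w\|\big).
\]

\section{Convex Reformulation}\label{sec:main}

We first express $\pi$ through Gaussian measures of convex sets. We then state a concavity theorem for such measures and apply it to problem \eqref{eq:problem}.

\subsection{Convexity of the Worst-Case Probability}

\begin{thm}[Blanchet and Murthy \cite{BM}]\label{thm:dual}
Let $r>0$, let $Q$ be a distribution on $\R^d$ with finite second moments, and let $D(w)$ be the distance from $w$ to a nonempty closed set $B$. Then
\begin{equation}\label{eq:dual}
\sup_{W_2(P,Q)\le r}P(B)=\min_{\gamma\ge0}\ \Big\{\gamma r^2+\E_{Q}\big[(1-\gamma D(\bm w)^2)_+\big]\Big\}.
\end{equation}
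\end{thm}

For $B=\{w\mid\|Fw\|^2\ge t\}$, the sets $\{D\ge u\}$ are inner parallel bodies of an ellipsoid. In general they are not ellipsoids, and they can have edges, so the distribution theory of quadratic forms does not apply to them. We use instead an inequality that holds for all unconditional convex sets.

\begin{thm}[Gaussian Concavity]\label{thm:gauss}
Let $\sigma:[0,1]\to(0,\infty)^d$ be affine. Let $C\subseteq[0,1]\times\R^d$ be closed, convex, and unconditional in its last $d$ coordinates. Define
\[
Z(s):=P_0\big((s,\ \sigma(s)^{3/2}\bm w)\in C\big).
\]
If $Z(0)\ge0.99$ and $Z(1)\ge0.99$, then $Z$ is concave on $[0,1]$.
\end{thm}

For constant $\sigma$, Ehrhard's inequality gives this conclusion with $1/2$ in place of $0.99$. A higher threshold is needed when $\sigma$ varies. For $d=1$ and $C=\{|x|\le\sigma(s)\}$ we have $Z=\Pr(|\bm g|\le\sigma^{-1/2})$, which is concave only while $\sigma\le1/3$. The constant $0.99$ therefore cannot be lowered below $\Pr(|\bm g|\le\sqrt3)\approx0.917$.

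The exponent $3/2$ is chosen because of the identity
\begin{equation}\label{eq:identity}
\sigma^2\big(|w|+\gamma^{-1/2}v\big)^2=\frac{\big(|x|+\sigma^{3/2}\gamma^{-1/2}v\big)^2}{\sigma},\qquad x=\sigma^{3/2}w .
\end{equation}
The left side is one coordinate of the squared error after an adversarial shift. For $v\ge0$, the right side is jointly convex in $(x,\sigma,\gamma)$. This leads to our main result.

\begin{thm}[Convexity at Every Radius]\label{thm:prob}
For all $n,d\ge1$ and $r\ge0$, the set
\[
\{(F,t)\in\R^{n\times d}\times(0,\infty)\mid \pi(F,t)\le0.01\}
\]
is convex, and $\pi$ is a convex function on it.
\end{thm}

\subsection{Reformulation of the Estimation Problem}

\begin{thm}[Convex Reformulation]\label{thm:est}
Let $r\ge0$ and $\alpha\in(0,0.01]$. Then $\rho$ is a norm on $\R^{n\times d}$ that depends only on the singular values. For every $A$, the intercept $b=\bar x-A\bar y$ is optimal in \eqref{eq:problem}, and \eqref{eq:problem} is equivalent to the convex program
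\begin{equation}\label{eq:convex}
\inf_{A\in\Kcal}\rho(H_x-AH_y)^2=\inf\big\{t>0\ \big|\ A\in\Kcal,\ \pi(H_x-AH_y,\,t)\le\alpha\big\}.
\end{equation}
\end{thm}

The norm $\rho$ can be evaluated by sampling. If $F\neq0$ has singular values $\sigma_1\ge\dots\ge\sigma_d$ (padded with zeros), then in the basis of right singular vectors the S-lemma gives
\[
D(w)^2=\sup_{0\le\lambda<\sigma_1^{-2}}\lambda\Big(t-\sum_i\frac{\sigma_i^2w_i^2}{1-\lambda\sigma_i^2}\Big).
\]
Fix $\epsilon,\delta\in(0,1)$ and $r>0$, and let $\hat\pi$ be the sample average version of \eqref{eq:dual}. By the Dvoretzky--Kiefer--Wolfowitz inequality, $O(\alpha^{-2}\epsilon^{-2}\log(2/\delta))$ samples give $|\hat\pi-\pi|\le\epsilon\alpha/2$ with probability $1-\delta$. Theorem~\ref{thm:prob} and $\pi(0,t)=0$ imply $\pi((1-\epsilon)F,t)\le(1-\epsilon)\alpha$ whenever $\pi(F,t)\le\alpha$. The test $\hat\pi\le(1-\epsilon/2)\alpha$ therefore fails if $\sqrt t<\rho(F)$ and succeeds if $\sqrt t>\rho(F)/(1-\epsilon)$. Bisection then gives $\rho(F)$ to any relative accuracy, with a sample size per test that is independent of $d$ and $r$.

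\section{Examples}\label{sec:ex}

\subsubsection*{Filtering and Control}
Consider a linear time-varying system over a finite horizon. Stack its states in $\bm x$, its measurements in $\bm y$, and its normalized initial state and noises in $\bm w$. Causal filters correspond to the subspace $\Kcal$ of block lower triangular matrices. By Theorem~\ref{thm:est}, minimizing the worst-case 99th percentile of the cumulative squared error is a convex problem for every horizon. The same holds for the cost of a linear-quadratic regulator under linear disturbance feedback, since that cost is $\|F\bm w\|^2$ with $F$ affine in the feedback gain.

Convexity of $\pi$ also covers risk allocation. Let $F_k$ be the block of $H_x-AH_y$ that gives the error at time $k$. The constraint $\sum_k\pi(F_k,t_k)\le\alpha$ ensures that, under every $P\in\Pcal$, all squared errors stay below their thresholds $t_k$ with probability at least $1-\alpha$. For $\alpha\le0.01$, it is jointly convex in $A$ and the thresholds.

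\subsubsection*{An Unmatched Transport Cost}
In \cite{AB}, the transport cost is Euclidean in $(x,y)$ whatever the nominal distribution. This does not affect the convexity of worst-case CVaR. For VaR, it can destroy convexity even when the signal and the observation are scalar.

\begin{prop}\label{prop:neg}
For every $\alpha\in(0,1)$ and $r>0$, there is a nondegenerate centered Gaussian distribution $Q$ of $(\bm x,\bm y)\in\R^2$ for which
\[
A\mapsto\sup_{W_2(P,Q)\le r}\VaR^\alpha_P\big((\bm x-A\bm y)^2\big)
\]
is not quasiconvex on $\R$.
\end{prop}

\section{Conclusion}\label{sec:conc}

For Wasserstein ambiguity around Gaussian noise, with a transport cost matched to the nominal covariance, the worst-case VaR of the squared error can be minimized by convex optimization at all levels $\alpha\le0.01$. This holds for every radius and dimension. Some restriction on $\alpha$ is necessary by the example in \cite{LBV}, and some restriction on the cost is necessary by Proposition~\ref{prop:neg}. We have not determined the largest level that works for all radii. We also leave open whether Theorem~\ref{thm:gauss} holds with the one-dimensional threshold $\Pr(|\bm g|\le\sqrt3)$, which would extend our results to $\alpha\le0.083$.

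\appendix
\section{Deferred Proofs}

\subsection{A Trace Inequality}

Let $\Psi:\R^d\to[0,\infty)$ be smooth, convex, and unconditional, with bounded Hessian. Write $\E_0$ for expectation under $P_0$ and $z$ for the variable of integration. Set $Z:=\E_0[e^{-\Psi}]$ and $\mu:=Z^{-1}e^{-\Psi}P_0$. For a scalar or vector function $G$, let
\[
\|G\|_H^2:=\E_\mu\big[\|G\|^2+\|\nabla G\|_F^2\big].
\]
Define
\[
J_i(G):=\E_\mu[G\,\partial_i\Psi]=\E_\mu[\partial_iG-z_iG],\qquad b_i:=J_i(z_i)=1-\E_\mu[z_i^2],
\]
where the second expression for $J_i$ follows by integration by parts. When $e^{-\Psi}$ approximates the indicator of a convex set, $J_i(G)$ approximates a boundary integral of $G$.

We use three known facts.

\emph{(F1)} The operator $\Lcal:=-\Delta+(z+\nabla\Psi)\cdot\nabla$ satisfies $\E_\mu[G\Lcal\varphi]=\E_\mu[\nabla G\cdot\nabla\varphi]$ for smooth $G$ and $\varphi\in C_c^\infty$. It also satisfies Bochner's identity
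\begin{equation}\label{eq:bochner}
\E_\mu[(\Lcal\varphi)^2]=\|\nabla\varphi\|_H^2+\E_\mu[\nabla\varphi^\top\nabla^2\Psi\,\nabla\varphi].
\end{equation}
The functions $\Lcal\varphi$, $\varphi\in C_c^\infty$, are dense among the mean-zero functions in $L^2(\mu)$ \cite{CFM}.

\emph{(F2)} The Brenier map $T$ from $P_0$ to $\mu$ is $1$-Lipschitz \cite{Caf}. Almost everywhere, its Jacobian is symmetric, satisfies $0\prec\nabla T\preceq I_d$, and obeys the change of variables formula \cite{McC}. By uniqueness of the Brenier map, $T$ is odd.

\emph{(F3)} Write $\|\cdot\|_2$ for the norm of $L^2(P_0)$, and $f_{[k]}$ for the degree-$k$ component of the Hermite expansion of $f$. Then $\|(\nabla f)_{[k-1]}\|_2^2=k\|f_{[k]}\|_2^2$. A scalar function of pure degree two is, after a rotation, $p=\sum_j\lambda_j(z_j^2-1)$. Hence
\[
\E_0[p^4]=12\Big(\sum_j\lambda_j^2\Big)^2+48\sum_j\lambda_j^4\le15\|p\|_2^4 .
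\]
By Minkowski's inequality, $\E_0\|p\|^4\le15\|p\|_2^4$ also holds for vector-valued $p$ of pure degree two.

\begin{lem}\label{lem:trace}
Suppose that $\log(1/Z)\le0.0101$. Then $\E_\mu[\Psi]\le0.0101$, and there are $a_1,\dots,a_d\ge0$ with sum $a\le0.0202$ such that, for all $i$ and all $G\in C_c^\infty(\R^d)$,
\begin{align}
J_i(G)^2&\le a_i\|G\|_H^2,\label{eq:trace1}\\
J_i(G)^2&\le\theta\,b_i\|G\|_H^2,\qquad\text{where }\theta:=\tfrac13-0.35\,a.\label{eq:trace2}
\end{align}
\end{lem}

The proof has four steps. The first gives \eqref{eq:trace1}, and the other three give \eqref{eq:trace2}.

\medskip
\emph{Step 1 (The Brenier map is close to the identity):}
Let $S(z):=z-T(z)$ and $R:=\nabla S$. The matrix $R$ is symmetric, with eigenvalues $\lambda_j\in[0,1)$. Define
\[
a_i:=\E_0\big[S_i^2+\|Re_i\|^2\big],\qquad \eta:=\E_0\big[\|R\|_{\rm op}^4\big],
\]
so that $a=\E_0[\|S\|^2+\|R\|_F^2]$. The logarithm of the change of variables formula reads
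\[
\log(1/Z)=\Psi(T)+\tfrac12\|S\|^2-z\cdot S-\log\det(I_d-R).
\]
Gaussian integration by parts gives $\E_0[z\cdot S]=\E_0[\operatorname{tr}R]$. Since $u(1-u)\le1/4$, we also have
\[
-\lambda-\log(1-\lambda)=\frac{\lambda^2}2+\int_0^\lambda\frac{u^2}{1-u}\,du\ \ge\ \frac{\lambda^2}{2}+\lambda^4 .
\]
Taking expectations therefore yields
\begin{equation}\label{eq:budget}
\E_\mu[\Psi]+\frac a2+\eta\le0.0101 .
\end{equation}
This proves the bounds on $\E_\mu[\Psi]$ and $a$.

Given $G$, put $f:=G\circ T$ and $Y:=(\nabla G)\circ T$. Then
\begin{equation}\label{eq:Y}
Y=\nabla f+RY,\qquad \|G\|_H^2=\|f\|_2^2+\|Y\|_2^2 .
\end{equation}
Using $\E_0[\partial_if]=\E_0[z_if]$, we obtain
\[
J_i(G)=\E_0[Y_i-T_if]=\E_0[Re_i\cdot Y+S_if].
\]
The Cauchy--Schwarz inequality gives \eqref{eq:trace1}.

\medskip
\emph{Step 2 (A smoother representation of $J_i$):}
Fix $i$ and write $b:=b_i$. By (F1), there are $\varphi_k\in C_c^\infty$ with $\Lcal\varphi_k\to z_i$ in $L^2(\mu)$. Since $\mu$ is symmetric, we may take each $\varphi_k$ odd. By \eqref{eq:bochner} and the convexity of $\Psi$, the gradients $\nabla\varphi_k$ are Cauchy in $\|\cdot\|_H$. Their limit is an even vector field $v$ with
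\[
\|v\|_H^2\le\E_\mu[z_i^2]=1-b,\qquad \E_\mu[v\cdot\nabla G]=\E_\mu[z_iG].
\]
The last identity also holds for $G=z_j$. As $\mu$ is unconditional, this gives $\E_\mu[v]=(1-b)e_i$. The even field $q:=e_i-v$ therefore satisfies
\[
J_i(G)=\E_\mu[q\cdot\nabla G],\qquad \E_\mu[q]=be_i,\qquad \|q\|_H^2=1-2(1-b)+\|v\|_H^2\le b .
\]
In particular, $b\ge0$.

The field $\tilde q:=q\circ T$ is even, so it has only Hermite components of even degree. Its degree-zero component is $be_i$. Let $u_2$ be the norm of its degree-two component, and $u_4$ the norm of the sum of all higher components. Since $T$ is $1$-Lipschitz, (F3) gives $\sum_k(k+1)\|\tilde q_{[k]}\|_2^2\le\|q\|_H^2$. Hence
\begin{equation}\label{eq:levels}
3u_2^2+5u_4^2\le b-b^2 .
\end{equation}
Let $y_0$, $y_2$, and $y_4$ be the norms of the parts of $Y$ of degree zero, degree two, and degree at least four. Since $J_i(G)=\E_0[\tilde q\cdot Y]$,
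\begin{equation}\label{eq:J}
|J_i(G)|\le by_0+u_2y_2+u_4y_4 .
\end{equation}

\medskip
\emph{Step 3 (Bounding the low-degree parts of $Y$):}
Put $\varepsilon^2:=\sqrt{15\eta}$. For a vector field $p$ of pure degree two, (F3) and the Cauchy--Schwarz inequality give $\|Rp\|_2\le\varepsilon\|p\|_2$. Since $R$ is symmetric, duality yields $\|(RY)_{[2]}\|_2\le\varepsilon\|Y\|_2$. Also, $\|\E_0[RY]\|\le\sqrt a\,\|Y\|_2$. By \eqref{eq:Y} and (F3),
\[
y_0\le\|f_{[1]}\|_2+\sqrt a\,\|Y\|_2,\qquad y_2\le\sqrt3\,\|f_{[3]}\|_2+\varepsilon\|Y\|_2 .
\]
Apply the first bound to one third of the term $by_0$ in \eqref{eq:J}, and the second to one sixth of the term $u_2y_2$. What remains of \eqref{eq:J} is at most $\beta\|Y\|_2$, where
\[
\beta^2:=\tfrac49b^2+\tfrac{25}{36}u_2^2+u_4^2 .
\]
It follows that
\[
|J_i(G)|\le\Big(\beta+\frac{\varepsilon u_2}6\Big)\|Y\|_2+\frac b3\|f_{[1]}\|_2+\frac{u_2}{\sqrt{12}}\|f_{[3]}\|_2+\frac{b\sqrt a}3\|Y\|_2 .
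\]
By \eqref{eq:Y} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:JM}
|J_i(G)|\le\Big(\sqrt M+\frac{b\sqrt a}3\Big)\|G\|_H,\qquad
M:=\Big(\beta+\frac{\varepsilon u_2}6\Big)^2+\frac{b^2}9+\frac{u_2^2}{12}.
\end{equation}

\medskip
\emph{Step 4 (The constants):}
If $\theta b\ge a$, then \eqref{eq:trace2} follows from \eqref{eq:trace1}. Assume that $\theta b<a$. Since $\theta\ge0.326$, we then have $b\le3.07a$. Put $m_0:=\frac{37}{132}+\frac{\varepsilon^2}9$. The inequality $(x+y)^2\le\frac{12}{11}x^2+12y^2$ and \eqref{eq:levels} give
\[
M\le\tfrac{59}{99}b^2+3m_0u_2^2+\tfrac{12}{11}u_4^2\le\tfrac{59}{99}b^2+m_0(b-b^2)\le b\,(m_0+0.316\,b)\le b\,(m_0+0.98\,a).
\]
Here we used $\frac{12}{11}\le5m_0$ and $\frac{59}{99}-\frac{37}{132}<0.316$. By \eqref{eq:budget}, and maximizing over $\eta\ge0$,
\[
m_0+2a\le\frac{37}{132}+0.0404+\Big(\frac{\sqrt{15\eta}}9-4\eta\Big)\le\frac{37}{132}+0.0404+\frac5{432}<0.3323<\frac13 .
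\]
Since $0.98+0.35+\frac23<2$, we obtain
\[
M\le b\Big(\theta-\frac{2a}3\Big)\le b\Big(\sqrt\theta-\frac a{3\sqrt\theta}\Big)^2 .
\]
Finally, $b<a/\theta$ gives $b\sqrt a/3\le\sqrt b\,a/(3\sqrt\theta)$. The coefficient in \eqref{eq:JM} is therefore at most $\sqrt{\theta b}$, which proves \eqref{eq:trace2}.\hfill$\square$

\subsection{Proof of Theorem \ref{thm:gauss}}

In Steps 1--3 we assume that $Z(s)\ge0.98996$ for all $s\in[0,1]$. Step 4 removes this assumption.

\medskip
\emph{Step 1 (Smoothing):}
Let $\Phi_k$ be the convolution of $k\operatorname{dist}(\cdot,C)^2$ with a smooth radial probability density supported in the ball of radius $1/k$ in $\R^{1+d}$. This function is smooth, nonnegative, convex, and unconditional in its last $d$ variables, and its Hessian is bounded. Its square root is convex, being an $L^2$ norm of nonnegative convex functions. Hence, along every line,
\begin{equation}\label{eq:sqrt}
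(\Phi_k')^2\le2\Phi_k\Phi_k'' .
\end{equation}
We have $\Phi_k\le1/k$ on $C$ and $\Phi_k\to\infty$ off $C$. Thus
\[
Z_k(s):=\E_0\big[\exp\big(-\Phi_k(s,\sigma(s)^{3/2}z)\big)\big]
\]
converges to $Z(s)$ and satisfies $Z_k\ge e^{-1/k}Z$. Since $\log(1/0.98996)<0.0101$, for large $k$ we have $\log(1/Z_k)\le0.0101$ on $[0,1]$. It suffices to prove that $Z_k''\le0$ for such $k$.

\medskip
\emph{Step 2 (The second derivative):}
Fix $k$ and $s\in(0,1)$, and put $\Psi(s,z):=\Phi_k(s,\sigma(s)^{3/2}z)$. Lemma~\ref{lem:trace} applies to $\Psi(s,\cdot)$, and we use its notation. Let $\kappa:=\E_\mu[\partial_s\Psi]$. The first two derivatives of $\Psi$ grow at most polynomially in $z$, so we may differentiate under the integral:
\[
Z_k''/Z_k=\kappa^2+\operatorname{Var}_\mu(\partial_s\Psi)-\E_\mu[\partial_s^2\Psi].
\]
Given $\delta>0$, (F1) provides $\varphi\in C_c^\infty$ with $\E_\mu[(\partial_s\Psi-\kappa+\Lcal\varphi)^2]\le\delta$. Put $\xi:=\nabla\varphi$. Expanding this square and using \eqref{eq:bochner}, we get
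\begin{equation}\label{eq:second}
Z_k''/Z_k\le\delta+\kappa^2-\|\xi\|_H^2-\E_\mu\big[\partial_s^2\Psi+2\xi\cdot\nabla\partial_s\Psi+\xi^\top\nabla^2\Psi\,\xi\big].
\end{equation}

The expression in brackets is the second derivative of $\Psi$ in the direction $(1,\xi(z))$. Let $c_i:=\frac32\sigma_i'/\sigma_i$. Since $\sigma$ is affine, $(\sigma_i^{3/2})'=c_i\sigma_i^{3/2}$ and $(\sigma_i^{3/2})''=\frac13c_i^2\sigma_i^{3/2}$. Let $\Phi'$ and $\Phi''$ be the first and second derivatives of $\Phi_k$ at $(s,\sigma^{3/2}z)$ in the direction $(1,\sigma^{3/2}(cz+\xi))$. By the chain rule, the bracket in \eqref{eq:second} equals
\[
\Phi''+\sum_i\partial_i\Psi\,\big(2c_i\xi_i+\tfrac13c_i^2z_i\big),
\]
and $\Phi'=\partial_s\Psi+\xi\cdot\nabla\Psi$. Taking expectations gives
\begin{align}
Z_k''/Z_k&\le\delta+\kappa^2-\E_\mu[\Phi'']-\sum_i\Big(\|\xi_i\|_H^2+2c_iJ_i(\xi_i)+\tfrac13c_i^2b_i\Big),\label{eq:second2}\\
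\kappa&=\E_\mu[\Phi']-\sum_iJ_i(\xi_i).\label{eq:kappa}
\end{align}

\medskip
\emph{Step 3 (Applying the trace inequality):}
By \eqref{eq:trace2},
\[
2|c_iJ_i(\xi_i)|\le2|c_i|\sqrt{\theta b_i}\,\|\xi_i\|_H\le\tfrac13c_i^2b_i+3\theta\|\xi_i\|_H^2 .
\]
Since $1-3\theta=1.05a$, inequality \eqref{eq:second2} becomes
\[
Z_k''/Z_k\le\delta+\kappa^2-\Lambda,\qquad \Lambda:=\E_\mu[\Phi'']+1.05\,a\,\|\xi\|_H^2 .
\]
On the other hand, \eqref{eq:kappa}, \eqref{eq:sqrt}, and \eqref{eq:trace1} give
\[
|\kappa|\le\sqrt{2\E_\mu[\Psi]}\,\sqrt{\E_\mu[\Phi'']}+\sqrt a\,\|\xi\|_H .
\]
By the Cauchy--Schwarz inequality, $\kappa^2\le(0.0202+1/1.05)\Lambda\le\Lambda$. Thus $Z_k''/Z_k\le\delta$ for every $\delta>0$, and so $Z_k''\le0$.

\medskip
\emph{Step 4 (Reduction to the endpoints):}
For $\lambda\in(0,1]$, let $Z^\lambda(s):=P_0((s,\lambda\sigma(s)^{3/2}\bm w)\in C)$ and $\zeta(\lambda):=\inf_sZ^\lambda(s)$. The function $\zeta$ is continuous, because the law of $\lambda\bm w$ is continuous in total variation.

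The sections of $C$ at $s=0$ and $s=1$ are symmetric convex sets of positive measure. This has two consequences. First, $Z^\lambda(0)\ge Z(0)\ge0.99$ and $Z^\lambda(1)\ge Z(1)\ge0.99$. Second, by convexity of $C$, all sections contain a common ball around the origin, so $\zeta(\lambda)\to1$ as $\lambda\downarrow0$.

If $\zeta(\lambda)\ge0.98996$, then Steps 1--3, applied to $\lambda^{2/3}\sigma$, show that $Z^\lambda$ is concave. Its minimum is then at an endpoint, so $\zeta(\lambda)\ge0.99$. Hence $\zeta$ takes no value in $[0.98996,\,0.99)$. By continuity, $\zeta(1)\ge0.99$, and Steps 1--3 apply to $Z$.\hfill$\square$

\subsection{Proof of Theorem \ref{thm:prob}}

We first treat diagonal matrices, writing $\pi(\sigma,t):=\pi(\operatorname{diag}(\sigma),t)$ for $\sigma\in[0,\infty)^d$. For $t,\gamma>0$, define
\[
N(\sigma,\gamma,w):=\max_{\|v\|\le1}\|\sigma(w+\gamma^{-1/2}v)\|^2=\max_{v\ge0,\ \|v\|\le1}\ \sum_i\sigma_i^2\big(|w_i|+\gamma^{-1/2}v_i\big)^2
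\]
and $Z(\sigma,t,\gamma):=P_0(N(\sigma,\gamma,\bm w)\le t)$. The function $Z$ is nonincreasing in each $\sigma_i$ and nondecreasing in $t$ and $\gamma$. Let $\Zcal:=\{(\sigma,t,\gamma)\mid Z(\sigma,t,\gamma)\ge0.99\}$.

\medskip
\emph{Step 1 ($\Zcal$ is convex and $Z$ is concave on it):}
Let $s\mapsto(\sigma(s),t(s),\gamma(s))$ be a segment with endpoints in $\Zcal$. Suppose first that $\sigma(0)$ and $\sigma(1)$ have positive entries. Let
\[
C:=\Big\{(s,x)\ \Big|\ \max_{v\ge0,\ \|v\|\le1}\sum_i\frac{\big(|x_i|+\sigma_i(s)^{3/2}\gamma(s)^{-1/2}v_i\big)^2}{\sigma_i(s)}\le t(s)\Big\}.
\]
The function $\sigma_i^{3/2}\gamma^{-1/2}=\gamma(\sigma_i/\gamma)^{3/2}$ is convex, being the perspective of a convex function. The function $(p,\sigma_i)\mapsto p^2/\sigma_i$ is convex, and nondecreasing in $p\ge0$. Hence $C$ is convex. It is also closed and unconditional in $x$. By \eqref{eq:identity} and Theorem~\ref{thm:gauss}, $Z$ is concave along the segment.

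In general, replace $(\sigma,t)$ by $(\sigma+\delta\mathbf1,\,t+\delta')$ with $\delta,\delta'>0$. At each endpoint, Fatou's lemma gives
\[
\liminf_{\delta\downarrow0}Z(\sigma+\delta\mathbf1,t+\delta',\gamma)\ge P_0\big(N(\sigma,\gamma,\bm w)<t+\delta'\big)\ge Z(\sigma,t,\gamma).
\]
The middle term exceeds $0.99$. Indeed, it equals $1$ if $\sigma=0$, and otherwise the open set $\{t<N<t+\delta'\}$ is nonempty. The positive case therefore applies for small $\delta$. Letting $\delta\downarrow0$ and using monotonicity in $\sigma$, we find that $Z(\sigma(s),t(s)+\delta',\gamma(s))$ is at least the linear interpolation of the original endpoint values. The claim follows as $\delta'\downarrow0$, by right continuity in $t$.

The same argument works with $\gamma^{-1/2}$ replaced by $0$. In that case $1-Z$ is the nominal exceedance probability, so the diagonal case is proved for $r=0$.

\medskip
\emph{Step 2 (Eliminating $\gamma$):}
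Let $r>0$, and define
\[
h(\sigma,t,\gamma):=\gamma r^2+\int_0^1\big(1-Z(\sigma,t,\gamma/u)\big)\,du .
\]
If $(\sigma,t,\gamma)\in\Zcal$, then $(\sigma,t,\gamma/u)\in\Zcal$ for all $u\in(0,1]$. By Step 1, $h$ is convex on $\Zcal$. We claim that $\pi(\sigma,t)\le h(\sigma,t,\gamma)$ for all $\gamma>0$, and that
\begin{equation}\label{eq:partial}
\pi(\sigma,t)=\inf\{h(\sigma,t,\gamma)\mid(\sigma,t,\gamma)\in\Zcal\}\qquad\text{whenever }\pi(\sigma,t)\le0.01 .
\end{equation}

If $\sigma=0$, then $\pi=0$, $Z=1$, and $h=\gamma r^2$, so both claims hold. Otherwise, let $D$ be the distance to $\{w\mid\|\sigma w\|^2\ge t\}$. A nonconstant convex quadratic has no local maximum, so $\gamma D(w)^2\ge1$ if and only if $N(\sigma,\gamma,w)\le t$. Thus $h$ is the objective in \eqref{eq:dual}, which gives the first claim.

Now suppose that $\pi(\sigma,t)\le0.01$. The objective in \eqref{eq:dual} equals $1$ at zero, so any minimizer $\gamma$ is positive. The right derivative at $\gamma$ is $r^2-\E_0[D^2;\,\gamma D^2<1]$, and it is nonnegative. Therefore
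\[
\pi(\sigma,t)=P_0(\gamma D^2<1)+\gamma\big(r^2-\E_0[D^2;\,\gamma D^2<1]\big)\ge1-Z(\sigma,t,\gamma).
\]
Hence $(\sigma,t,\gamma)\in\Zcal$, which proves \eqref{eq:partial}.

Take two points with $\pi\le0.01$, choose nearly optimal multipliers in \eqref{eq:partial}, and interpolate linearly. Since $\pi\le h$ and $h$ is convex on $\Zcal$, the function $\pi$ lies below its chord. This proves the diagonal case.

\medskip
\emph{Step 3 (General matrices):}
Let $\sigma(F)\in[0,\infty)^d$ list the square roots of the eigenvalues of $F^\top F$ in decreasing order. The set $\Pcal$ is invariant under orthogonal maps. Hence $\pi(F,t)=\pi(\sigma(F),t)$, and $\pi(\sigma,t)$ is invariant under permutations of $\sigma$. It is also nondecreasing in each $\sigma_i$.

Let $(F_s,t_s)$, $s\in[0,1]$, be a segment whose endpoints satisfy $\pi\le0.01$. By Ky Fan's inequalities, $\sigma(F_s)$ is weakly majorized by $\bar\sigma:=(1-s)\sigma(F_0)+s\sigma(F_1)$. It is therefore bounded entrywise by a convex combination of permutations of $\bar\sigma$ \cite{MOA}. Two applications of the diagonal case give
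\[
\pi(F_s,t_s)\le\pi(\bar\sigma,t_s)\le(1-s)\pi(F_0,t_0)+s\,\pi(F_1,t_1).
\]
This completes the proof.\hfill$\square$

\subsection{Proof of Theorem \ref{thm:est}}

By the definition of VaR, $\rho(F)^2=\inf\{t>0\mid\pi(F,t)\le\alpha\}$. Since $\pi(F,t)=\pi(F/\sqrt t,1)$, the function $\rho$ is the gauge of the symmetric set $\{F\mid\pi(F,1)\le\alpha\}$. This set is convex by Theorem~\ref{thm:prob}. It is bounded and contains a neighborhood of the origin, because $P_0\in\Pcal$ and Markov's inequality give
\[
\Pr\big(\|F\|_{\rm op}|\bm g|\ge1\big)\le\pi(F,1)\le\|F\|_{\rm op}^2(\sqrt d+r)^2 .
\]
Hence $\rho$ is a norm. It depends only on the singular values because $\pi$ does.

It remains to determine the intercept. The estimation error is $F\bm w+c$, where $F=H_x-AH_y$ and $c=\bar x-A\bar y-b$. If $F=0$, then $c=0$ is clearly optimal. Otherwise, for each $u\ge0$ the set
\[
\Big\{(w,c)\ \Big|\ \max_{\|v\|\le u}\|F(w+v)+c\|^2\le t\Big\}
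\]
is convex and symmetric about the origin. By Pr\'ekopa's theorem \cite{Pre}, the $P_0$-measure of its section at $c$ is an even log-concave function of $c$, so it is largest at $c=0$. Taking $u=0$ settles the case $r=0$. For $u>0$, the section is $\{D\ge u\}$, where $D$ is the distance to $\{w\mid\|Fw+c\|^2\ge t\}$. Thus $c=0$ minimizes the objective in \eqref{eq:dual} for every $\gamma$ and $t$. It therefore minimizes the worst-case VaR, and \eqref{eq:convex} follows.\hfill$\square$

\subsection{Proof of Proposition \ref{prop:neg}}

Choose $\tau>0$ with $\Pr(|\bm g|\ge\tau)=\alpha$, and let $V(\sigma,t):=\E[(t-\sigma|\bm g|)_+^2;\,|\bm g|\ge\tau]$. Under a nondegenerate centered Gaussian $Q$, write $\bm x-A\bm y=\sigma\bm g$. The distance to the set $B=\{|x-Ay|\ge t\}$ is $D=(t-\sigma|\bm g|)_+/\sqrt{1+A^2}$. Restricting the expectation to $\{|\bm g|\ge\tau\}$ shows that the objective in \eqref{eq:dual} is at least
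\[
\alpha+\gamma\Big(r^2-\frac{V(\sigma,t)}{1+A^2}\Big).
\]
If $V(\sigma,t)>0$, then $t>\sigma\tau$, and equality holds at $\gamma=(1+A^2)/(t-\sigma\tau)^2$. Since the objective equals $1$ at $\gamma=0$, the worst-case probability of $B$ is at most $\alpha$ if and only if
\begin{equation}\label{eq:crit}
V(\sigma,t)\ge r^2(1+A^2).
\end{equation}

Put $t_0:=r/\sqrt\alpha$ and $\sigma_0:=t_0/\tau$. Let $\bm y\sim\mathcal N(0,\sigma_0^2)$ and $\bm x=L\bm y+\bm e$, where $\bm e$ is an independent standard Gaussian variable. Take $A=Ls$ with $s\in\{0,\frac12,1\}$, and use the threshold $Lt$. After division by $L^2$, the two sides of \eqref{eq:crit} converge, as $L\to\infty$, to the two sides of
\[
V(\sigma_0(1-s),t)\ge r^2s^2 .
\]
For $s=0$ and $s=1$, this holds strictly for every $t>t_0$. For $s=\frac12$, we have $V(\sigma_0/2,t_0)<\alpha t_0^2/4=r^2/4$, so it fails for some $t_2>t_0$. Fix $t_1\in(t_0,t_2)$. For large $L$, the worst-case VaR of the squared error is at most $(Lt_1)^2$ at $A=0$ and $A=L$, and at least $(Lt_2)^2$ at $A=L/2$.\hfill$\square$

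\end{document}
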